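# A TIGHT MEMORY BOUND FOR THE MAXIMUM COMMON PARTIAL TRANSVERSAL PROBLEM IN ONE PASS

Claude

*Autonomous unpublished manuscript*

**Table of contents**

0. Abstract
1. Introduction
2. Description of two algorithms
3. The construction of a hard instance
4. Proof of the lower bound
5. A common partial transversal with maximum weight
6. Sketches of graphs with terminals

References

## 0. Abstract

The elements of two families of $n$ sets are read once, in a prescribed order. It is shown that $\Theta(n^2\log n)$ bits of memory are necessary and sufficient to determine the maximum cardinality of a common partial transversal with probability $2/3$. For the assignment problem $n^2$ bits suffice. More precisely, for fixed $0<\varepsilon\le1$ and large $n$, an additive error below $n^{1-\varepsilon}$ takes $\Theta(\varepsilon n^2\log n)$ bits. The exact maximum weight takes $\Theta(n^2\log(nW))$ bits for weights in $\{1,\dots,W\}$. The lower bound also closes the logarithmic gap in the size of matching sketches for graphs with $k$ terminals and polynomially many vertices.

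## 1. Introduction

Let $\mathcal A=(A_1,\dots,A_n)$ and $\mathcal B=(B_1,\dots,B_n)$ be families of subsets, possibly empty, of a set $E$ of $p$ elements. We call the $A_i$ *rows* and the $B_j$ *columns*. A *solution* is a set of triples $(i,e,j)$ with $e\in A_i\cap B_j$, in which no row, element or column occurs twice. Its elements form a *common partial transversal*. The largest size of a solution is denoted by opt. In the weighted problem, $e$ has weight $c_e$ and the total weight is maximized.

Lageweg [11] gave a primal-dual algorithm for the weighted problem. In his example the elements are jobs, the rows work parties and the columns machines, and he considers the case that jobs far outnumber the others. His algorithm keeps all jobs in store and scans them repeatedly. For polynomially bounded integer weights, flow methods have since made the running time almost linear [5]. We ask how far the storage can be reduced if each job is seen only once.

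If every element lies in one row and one column, we have the assignment problem. Its cardinality version takes $n^2$ bits, one per pair $(i,j)$, and this order is necessary [6]. We show that common transversals are strictly harder. For every fixed $0<\varepsilon\le 1$ and all large $n$, the least memory with which a randomized one-pass algorithm estimates opt with error less than $n^{1-\varepsilon}$ lies between
$$10^{-6}\,\varepsilon n^2\log n\qquad\text{and}\qquad \varepsilon n^2\log n+4n^2 .$$
Logarithms are to base 2. Estimates are integers, so $\varepsilon=1$ is the exact problem. The upper bound comes from the random matrix method of Lovász [12], which is thus optimal up to an absolute constant at each of these accuracies.

The closest earlier work is by Assadi, Khanna, Li and Tannen [3]. They compress a graph with $k$ terminals into $O(k^2)$ words of logarithmic length, from which the matching number can be recovered after edges are inserted between terminals. Their lower bound is $\Omega(k^2)$ bits. We raise it to $\Omega(k^2\log k)$, even for approximate answers. A bound of $\Omega(n^2\log q)$ is known for matrix rank over a prime field of order $q$ [14], but there the input contains arbitrary field elements, whereas ours contains only incidences. For two arbitrary matroids, Huang and Ward [9] give a one-pass algorithm that stores a number of elements exponential in the rank.

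The proof borrows several ideas. Induced matchings were used for memory bounds by Goel, Kapralov and Khanna [7], and we need the dense ones of Alon, Moitra and Sudakov [1]. Hiding a parity in many small subgraphs goes back to Verbin and Yu [15]; see also [2] and [4]. That many simultaneous equality tests cost an extra logarithm appears in [13]. The decomposition in lemma 5 is that of Göös et al. [8]. The new step is to store $\Omega(n^2)$ symbols from a large alphabet in two families of $n$ sets, so that comparing a symbol with a guess acts as an edge of a bipartite graph.

Section 2 gives the upper bounds, which use standard arguments. Section 3 builds the hard instance and section 4 proves the lower bound. Section 5 adds weights, and section 6 treats sketches.

## 2. Description of two algorithms

**Definition.** A *one-pass algorithm with memory $S$* reads the elements in the given order, each with its weight and the indices of its rows and columns. Between two elements it is in one of at most $2^S$ states. If randomized, it must succeed with probability at least $2/3$ on every input.

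Our lower bounds hold even if computation, a random string and a position counter are free.

The first algorithm rests on an exchange property. Recall that the partial transversals of $\mathcal B$ are the independent sets of a matroid.

**Lemma 1:** Let $E_0\subseteq E$, and let $D$ be a maximum weight basis of $A_i\cap E_0$ in the matroid of $\mathcal B$. Replacing $A_i$ by $D\cup(A_i\setminus E_0)$ does not change the maximum weight of a solution.

**Proof:** Suppose a solution with element set $F$ assigns $e\in E_0\setminus D$ to row $i$. Then $e$ is spanned by the elements of $D$ of weight at least $c_e$. Since $F-e$ does not span $e$, it fails to span one of these elements, say $f$. So $f\notin F$, and $F-e+f$ is a partial transversal of $\mathcal B$. Assigning $f$ to row $i$ gives a solution of the new instance of no smaller weight. ∎

After each arrival, let $E_0$ be the set of stored elements, including the new one. Apply lemma 1 to each row in turn, then its mirror image to each column. Discard the elements left without a row or without a column. Every row and column now has at most $n$ stored elements, so at most $n^2$ elements and $2n^2$ incidences remain. At the end, solve the stored instance by [11]. For weights in $\{1,\dots,W\}$ this finds the maximum weight deterministically with memory $O(n^2\log(nW))$.

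The second algorithm works over a field with $q$ elements. For each $e$ it draws vectors $\alpha_e,\beta_e$ of length $n$. The entries $\alpha_e(i)$ with $e\in A_i$ and $\beta_e(j)$ with $e\in B_j$ are independent and uniform, and the others are zero. Only the matrix $T=\sum_e\alpha_e\beta_e^{\top}$ is stored.

**Lemma 2:** Always $\operatorname{rank}T\le\mathrm{opt}$, and the expected difference is at most $2n/q$.

**Proof:** By the Cauchy–Binet formula, a nonzero minor of $T$ yields a common partial transversal of the same order. This proves the first claim.

Now take a solution of size $r=\mathrm{opt}$. Let $U$ and $V$ have as columns the vectors $\alpha_e$ and $\beta_e$ of its elements. The matrix
$$\begin{pmatrix}T-UV^{\top}&U\\ V^{\top}&-I_r\end{pmatrix}$$
has rank $r+\operatorname{rank}T$, and its upper left block is independent of $U$ and $V$. The solution marks $2r$ uniform entries of this matrix, no two on the same line.

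Fix all other entries and expose the marked ones successively. Accept an entry if it determines, together with those accepted before, a nonsingular square submatrix. That determinant is a nonconstant affine function of the new entry, so acceptance has probability $1-1/q$. Hence $r+\mathbf E\operatorname{rank}T\ge 2r(1-1/q)$. ∎

Let $q$ be the least power of 2 with $q\ge6n^{\varepsilon}$. By Markov's inequality, $\operatorname{rank}T$ has error less than $n^{1-\varepsilon}$ with probability at least $2/3$. The memory is $n^2\log q\le\varepsilon n^2\log n+4n^2$.

## 3. The construction of a hard instance

Fix $0<\varepsilon\le1$ and let $n$ be large. Put
$$h=\lfloor n^{\varepsilon/6}\rfloor,\qquad b=h^2,\qquad \ell=\lceil\log n\rceil,\qquad N=\lfloor n/(5b)\rfloor,$$
$$t=\lfloor N^{1-\varepsilon/6}\rfloor,\qquad g=\lfloor t/(\ell^3h^2)\rfloor,\qquad P=tb^2 .$$
Then
$$g\ge n^{1-5\varepsilon/6-o(1)},\qquad\text{so}\qquad g/n^{1-\varepsilon}\to\infty. \tag{1}$$

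A matching is *induced* if no other edge joins two of its vertices. We use the following result [1, Theorem 2.6]. For every $\delta>0$ there is a constant $C$ such that, whenever $N$ is a large even power of $C$, some graph on $N$ vertices misses only $o(N^2)$ edges and is an edge-disjoint union of at most $N^{1+\delta}$ induced matchings.

By taking induced subgraphs, this holds for all large $N$ with $O(N^{1+\delta})$ matchings. Choose $\delta=\varepsilon/12$, cut the matchings into pieces of $t$ edges, and delete the $o(N^2)$ edges left over. We obtain a graph $R$ on $[N]=\{1,\dots,N\}$ with at least $N^2/4$ edges, partitioned into $K$ induced matchings of size $t$. Thus
$$KP\ge N^2b^2/4=(1-o(1))\,n^2/100. \tag{2}$$
Edges of $R$ are written $uv$ with $u<v$.

The input consists of a *table* followed by a *test*.

**THE TABLE.** A *cell* is a triple $(uv,a,x)$ with $uv$ an edge of $R$ and $a,x\in[b]$. Each of the $K$ matchings has $P$ cells. Let $\sigma$ assign a value in $[b]$ to every cell.

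There are $2bN$ *table rows* $(u,a,0),(u,a,1)$ and $2bN$ *table columns* $(v,x,0),(v,y,1)$, where $u,v\in[N]$ and $a,x,y\in[b]$. At least $3bN$ rows and as many columns remain in *reserve*. For each edge $uv$ and all $a,y\in[b]$, the table has an element $e(uv,a,y)$. It lies in

- the rows $(u,a,0)$ and $(u,a,1)$;
- the column $(v,y,1)$;
- every column $(v,x,0)$ with $\sigma(uv,a,x)=y$.

**Definition.** A *probe* is a pair $(\gamma,y)$ of a cell $\gamma=(uv,a,x)$ and a value $y\in[b]$. It *hits* if $\sigma(\gamma)=y$ and *misses* otherwise. It owns the rows $(u,a,0),(u,a,1)$ and the columns $(v,x,0),(v,y,1)$. Its *ports* are the row $(u,a,0)$ and the column $(v,x,0)$. Probes are *separated* if they lie on distinct edges of one of the $K$ matchings.

Separated probes own disjoint rows and columns. As the matching is induced, they have the following property.

(∗) If a table element lies in an owned row and in an owned column, both belong to the same probe $(\gamma,y)$, and the element is $e(uv,a,y)$ or $e(uv,a,\sigma(\gamma))$. These two coincide exactly when the probe hits.

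Given $s$ separated probes, we append two kinds of elements. Each lies in exactly one row and one column.

1. Every table row that is not owned is joined to a private reserve column by a *blocker*. Every table column that is not owned is joined likewise to a private reserve row. Let $d$ be the number of blockers.
2. We choose a bipartite graph $H$ between rows and columns, whose vertices are ports or unused reserve sets. Each edge of $H$ becomes an element.

Let $H_\sigma$ be $H$ together with an edge between the two ports of every probe that misses. Write $\nu$ for the matching number of a graph.

**Lemma 3:** $\mathrm{opt}=d+s+\nu(H_\sigma)$.

**Proof:** Take all blockers. For every probe, assign $e(uv,a,y)$ to row $(u,a,1)$ and column $(v,y,1)$. Any matching of $H_\sigma$ can be added, since the edge of a probe that misses is supplied by $e(uv,a,\sigma(\gamma))$. This proves "$\ge$".

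Conversely, remove from a solution all triples using a table row or column that is not owned. There are at most $d$ of them, and they include all blockers used. By (∗), each remaining triple comes from $H$ or belongs to a single probe. A probe has at most two such triples. If it has two, then it misses and occupies both its ports, and we replace them by the edge between the ports. If it has one, we remove it. This loses at most $s$ more and leaves a matching of $H_\sigma$. ∎

**THE TEST.** Let $\Lambda$ be one of the $K$ matchings and let $\xi\in\{0,1\}$.

A *plain list* consists of $h$ independent probes, each with a uniform cell of $\Lambda$ and a uniform value. A *planted list* arises from a plain one by choosing one probe uniformly and changing its value so that it hits.

A *group* consists of $4\ell$ lists, indexed by $(i,z,\pi)\in[\ell]\times\{0,1\}^2$. To draw it, choose bits $\zeta_1,\dots,\zeta_\ell$ uniformly subject to $\sum\zeta_i\equiv\xi\pmod 2$. Then draw the lists independently, list $(i,z,\pi)$ being plain if $z=\zeta_i$ and planted otherwise.

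Draw $g$ groups independently. *Keep* a group if none of its probes shares its edge of $R$ with any other of the $4\ell hg$ probes. The probes of the kept groups are separated.

For every kept group we form a directed network. It has nodes $w(i,\pi)$ for $0\le i\le\ell$ and $\pi\in\{0,1\}$, with source $w(0,0)$ and sink $w(\ell,0)$. For each list $(i,z,\pi)$ it has a path from $w(i-1,\pi)$ to $w(i,\pi+z \bmod 2)$ through $2h$ new nodes. Arcs number $2,4,\dots,2h$ of this path are *contacts*, one for each probe of the list. A contact is present if and only if its probe misses. All other arcs are always present.

To obtain $H$, give each node except the sink a row, and each node except the source a column. The row of the tail of a contact and the column of its head are the ports of its probe. All other rows and columns come from the reserve, which suffices because the networks have at most $12\ell hg\le N$ nodes in total. Join the row of each node to its own column, if it has both. For each arc that is not a contact, join the row of its tail to the column of its head.

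The test consists of the blockers and the edges of $H$. It depends only on the indexed probes.

**Lemma 4:** There is a number $C_0$, determined by the probes, such that with probability $1-o(1)$
$$\mathrm{opt}-C_0\ge 3g/4\ \text{ if }\xi=0,\qquad \mathrm{opt}-C_0\le g/4\ \text{ if }\xi=1 .$$

**Proof:** Within one network, match each node's row to its own column. Only the row of the source and the column of the sink stay unmatched. An augmenting path in $H_\sigma$ exists exactly when the sink is reachable from the source. By lemma 3, $\mathrm{opt}=C_0+Y$, where $C_0$ depends only on the probes and $Y$ counts the kept groups whose sink is reachable.

Call a group *good* if it is kept and none of its plain lists contains a hit. A group fails to be good with probability at most
$$(4\ell h)^2g/t+2\ell h/b\le 16/\ell+2\ell/h=o(1).$$
So with probability $1-o(1)$ at least $3g/4$ groups are good. In a good group the unbroken paths are exactly those with $z=\zeta_i$. Its sink is therefore reachable if and only if $\xi=0$. ∎

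## 4. Proof of the lower bound

We first show that the probes reveal almost nothing about $\xi$ as long as no table is much too likely. We then show that a small memory usually leaves the table in that condition.

In lemmas 5 and 6 we fix $\Lambda$ and let $\sigma$ range over the $b^P$ assignments to its cells. For a nonnegative function $\mu$ on these assignments, $|\mu|$ is its total mass. For a list $L=((\gamma_1,y_1),\dots,(\gamma_h,y_h))$ put
$$X(\sigma,L)=\frac1h\sum_{s=1}^h\bigl(b\cdot\mathbf 1[\sigma(\gamma_s)=y_s]-1\bigr). \tag{3}$$
Given $\sigma$, the density of a planted list with respect to a plain list is $1+X(\sigma,L)$, which is at most $b$. All expectations over lists below refer to independent *plain* lists.

**Lemma 5:** Suppose $0\le\mu(\sigma)\le b^{-P+P/160}$ for all $\sigma$. Then for $1\le j\le2\ell$
$$\mathbf E\,\Bigl|\sum_\sigma\mu(\sigma)\prod_{i=1}^jX(\sigma,L_i)\Bigr|\ \le\ 5^{-j}|\mu|+2^jb^{-P/160}.$$

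**Proof:** We split the assignments into pieces. Let $\Omega$ be the set not yet used, and suppose $\mu(\Omega)\ge b^{-P/160}$. Choose an inclusion-maximal set $F$ of cells for which some assignment $\alpha$ to $F$ satisfies
$$\mu\{\sigma\in\Omega:\sigma|_F=\alpha\}\ge b^{-3|F|/4}\mu(\Omega).$$
Such a set exists, since the empty set qualifies. Remove the piece $\{\sigma\in\Omega:\sigma|_F=\alpha\}$ and repeat.

The final remainder has mass below $b^{-P/160}$. Since $\mathbf E|X(\sigma,L)|\le2$ for every $\sigma$, it accounts for the second term of the bound. It remains to prove the bound $5^{-j}$ for the probability distribution $\lambda$ obtained by normalizing $\mu$ on one piece.

The mass of the piece is at least $b^{-3|F|/4-P/160}$ and at most $b^{-|F|+P/160}$. Hence $|F|\le P/20$. By the maximality of $F$,
$$\lambda\{\sigma|_J=\beta\}\le b^{-3|J|/4}\quad\text{for all $J$ disjoint from $F$ and all }\beta. \tag{4}$$

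Write $X=X'+X''$, where $X'$ collects the terms of (3) with $\gamma_s\in F$. On the piece, $X'$ does not depend on $\sigma$, and
$$\mathbf E|X'|\le2|F|/P\le1/10. \tag{5}$$

To bound $X''$, draw $\sigma$ and $\sigma'$ independently from $\lambda$. Let $Z$ be the number of cells outside $F$ on which they agree. The probes of a list are independent and each term of (3) has mean zero given its cell. Therefore
$$\mathbf E_L\,X''(\sigma,L)X''(\sigma',L)=\frac1{hP}\sum_{\gamma\notin F}\bigl(b\cdot\mathbf 1[\sigma(\gamma)=\sigma'(\gamma)]-1\bigr).$$
This has absolute value at most $(1+bZ/P)/h$.

For $1\le r\le2\ell$, the moment $\mathbf E(Z/P)^r$ is the probability that $r$ independent uniform cells all lie outside $F$ and are cells of agreement. By (4), each distinct cell contributes a factor of at most $b^{-3/4}$. Each draw repeats an earlier cell with probability at most $r/P\le b^{-3/4}$. Thus $\mathbf E(Z/P)^r\le(2b^{-3/4})^r$. Minkowski's inequality and $h=b^{1/2}$ now give, for large $n$,
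$$\mathbf E\Bigl(\sum_\sigma\lambda(\sigma)\prod_{i=1}^rX''(\sigma,L_i)\Bigr)^2\le\mathbf E_{\sigma,\sigma'}\Bigl(\frac{1+bZ/P}{h}\Bigr)^r\le\Bigl(\frac{1+2b^{1/4}}{h}\Bigr)^r\le100^{-r}. \tag{6}$$

Finally expand $\prod_{i\le j}(X'+X'')$ into $2^j$ terms. In each term the factors $X'$ leave the sum over $\sigma$, and they involve other lists than the factors $X''$. By (5), (6) and the Cauchy–Schwarz inequality, each term contributes at most $10^{-j}$. The total is at most $5^{-j}$. ∎

Let $D_\xi(\sigma,Q)$ be the density of a group $Q$ drawn with parity $\xi$, with respect to a group of plain lists.

**Lemma 6:** Suppose $|\mu|\le1$ and $0\le\mu(\sigma)\le b^{-P+P/320}$ for all $\sigma$. Then, uniformly in $\mu$,
$$\mathbf E\,\Bigl|\sum_\sigma\mu(\sigma)\Bigl(\prod_{s=1}^gD_0(\sigma,Q_s)-\prod_{s=1}^gD_1(\sigma,Q_s)\Bigr)\Bigr|=o(1).$$

**Proof:** Let $X_{i,z,\pi}$ be the value of (3) on list $(i,z,\pi)$ of a group. Summing over the bits $\zeta_i$ gives
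$$D_0-D_1=2^{1-\ell}\prod_{i=1}^{\ell}\Bigl[(1+X_{i,1,0})(1+X_{i,1,1})-(1+X_{i,0,0})(1+X_{i,0,1})\Bigr].$$
Each bracket is a signed sum of four single $X$'s and two products of two. No monomial of the whole product uses a list twice. For any $\mu'$ satisfying the hypothesis of lemma 5, we therefore have
$$\mathbf E\Bigl|\sum_\sigma\mu'(\sigma)(D_0-D_1)\Bigr|\le2^{1-\ell}\Bigl[\bigl(\tfrac45+\tfrac2{25}\bigr)^{\ell}|\mu'|+16^{\ell}b^{-P/160}\Bigr]\le\frac2n\,(|\mu'|+1). \tag{7}$$

Now change the groups from parity 0 to parity 1 one at a time. In step $s$, fix all groups other than $Q_s$ and put
$$\mu'(\sigma)=\mu(\sigma)\prod_{r<s}D_1(\sigma,Q_r)\prod_{r>s}D_0(\sigma,Q_r).$$
Each density is at most $b^{2\ell}$, and $2\ell g\le P/320$. So (7) applies. The average of $|\mu'|$ over the fixed groups is $|\mu|\le1$. The $g$ steps together contribute at most $4g/n=o(1)$. ∎

From now on $\sigma$ is a uniformly random assignment to all cells, and $\Lambda$ is an independent uniform choice among the $K$ matchings. Let $\sigma_\Lambda$ be the restriction of $\sigma$ to the cells of $\Lambda$. Let $M$ be a function of $\sigma$ with at most $2^S$ values. Call an outcome *exposed* if the conditional probability of the actual $\sigma_\Lambda$, given $M$ and $\Lambda$, exceeds $b^{-P+P/320}$.

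**Lemma 7:** If $S\le10^{-6}\varepsilon n^2\log n$, the outcome is exposed with probability at most $1/10$.

**Proof:** Let $\iota=\log\bigl(b^P\Pr[\sigma_\Lambda\mid M,\Lambda]\bigr)$. The $K$ restrictions of $\sigma$ are independent, so their mutual informations with $M$ add up to at most $S$. This says that $\mathbf E\,\iota\le S/K$. Also $\mathbf E\max(-\iota,0)\le\mathbf E\,2^{-\iota}\le1$. Hence $\mathbf E\max(\iota,0)\le S/K+1$.

Exposure means $\iota>(P/320)\log b$. By Markov's inequality its probability is at most
$$\frac{320\,(S+K)}{KP\log b}\le0.096+o(1),$$
where we used (2) and $\log b=(\varepsilon/3-o(1))\log n$. ∎

**Theorem 1:** Let $0<\varepsilon\le1$ be fixed and $n$ sufficiently large. Every randomized one-pass algorithm that estimates opt with error less than $n^{1-\varepsilon}$ has memory greater than $10^{-6}\varepsilon n^2\log n$, even if $p\le n^2$. Memory $\varepsilon n^2\log n+4n^2$ suffices for every $p$.

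**Proof:** The upper bound was obtained in section 2.

Suppose an algorithm has memory at most $10^{-6}\varepsilon n^2\log n$. Give it the table of $\sigma$, followed by the test for $\Lambda$ and a uniform bit $\xi$. There are at most $n^2/50+O(n)$ elements. By (1) and lemma 4, comparing the estimate with $C_0+g/2$ finds $\xi$ with probability at least $2/3-o(1)$.

Fix a random string for which this remains true, and let $M$ be the state after the table. The guess for $\xi$ is then a function of $M$, $\Lambda$ and the probes.

Consider the two distributions of these data, for $\xi=0$ and for $\xi=1$. By lemma 7, the exposed outcomes have mass at most $1/10$ in each. Given $M$ and $\Lambda$, the conditional distribution of $\sigma_\Lambda$, restricted to the outcomes that are not exposed, satisfies the hypothesis of lemma 6. So the two distributions have $L_1$-distance at most $1/5+o(1)$.

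No rule can therefore find $\xi$ with probability above $\frac12+\frac14\cdot\frac15+o(1)$. This is less than $2/3-o(1)$, a contradiction. Q.E.D.

## 5. A common partial transversal with maximum weight

Weights add only the cost already present in the assignment problem. In particular, the deterministic algorithm of section 2 is optimal up to a constant factor, also among randomized algorithms.

**Theorem 2:** For weights in $\{1,\dots,W\}$, the least memory of a one-pass algorithm for the exact maximum weight is $\Theta(n^2\log(nW))$, with or without randomization.

**Proof:** Lemma 1 gave the upper bound. Theorem 1 with $\varepsilon=1$ gives the lower bound $\Omega(n^2\log n)$.

Let $m=\lfloor n/2\rfloor$. For all $i,j\le m$, present an element lying only in row $i$ and column $j$, with an independent uniform weight $c_{ij}$. Given a pair $(i,j)$, append blockers of weight $W$ for the other $2m-2$ of these rows and columns. The maximum weight is then $(2m-2)W+c_{ij}$.

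So the state before the blockers, together with the random string, yields any chosen $c_{ij}$ with probability at least $2/3$. Fano's inequality and the independence of the weights give $S\ge m^2(\frac23\log W-1)$. The larger of the two lower bounds is $\Omega(n^2\log(nW))$. Q.E.D.

## 6. Sketches of graphs with terminals

The proof of theorem 1 uses the memory bound at one moment only, between table and test. It therefore applies to any summary of the table, however it is computed.

A *matching sketch* [3] is a randomized summary of a graph with $k$ terminals. For each set of edges between terminals, it must yield with probability at least $2/3$ the matching number of the graph with those edges added. A *transversal sketch* is a randomized summary of $\mathcal A$ and $\mathcal B$. For each pair of subfamilies it must yield their value of opt, with the same probability. By Menger's theorem these values are minimum vertex cuts between sets of terminals in a directed graph, the quantities compressed in [10].

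**Theorem 3:**

(a) For fixed $0<\varepsilon\le1$ and large $k$, a matching sketch needs $\Omega(\varepsilon k^2\log k)$ bits in the worst case. This holds even if an error less than $k^{1-\varepsilon}$ is allowed and the graph is bipartite with at most $k^2$ vertices.

(b) The least worst-case size of a transversal sketch is $\Theta(n^2\log n)$ bits.

**Proof:** (a) Let $n=\lfloor k/2\rfloor$ and take the graph that [11] associates with the table. It has a vertex for every row and every column. These are the terminals, with one isolated terminal added if $k$ is odd. For each of the $p_0$ table elements $e$ there is an edge $e'e''$, where $e'$ is joined to the rows of $e$ and $e''$ to its columns. Every element of the test lies in one row and one column, and we insert it as an edge between these terminals. The graph remains bipartite.

Some maximum matching covers all vertices $e'$ and $e''$: if one of a pair is uncovered, replace the edge at the other by $e'e''$. In such a matching each table element contributes either its middle edge or two outer edges. The elements of the second kind, together with the inserted edges that are used, form a solution. Conversely, every solution gives such a matching. So the matching number is $p_0+\mathrm{opt}$.

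By (1), $k^{1-\varepsilon}<g/4$. The proof of theorem 1 now applies, with $M$ the sketch.

(b) A submatrix of $T$ is the matrix of the corresponding subfamilies, so lemma 2 gives the upper bound.

For the lower bound take $\varepsilon=1$. Suppose the table has a sketch $M$ of at most $10^{-6}n^2\log n$ bits. Draw $\Lambda$ and a single list, plain or planted with equal probability. Since $h^2=o(t)$ and $h=o(b)$, with probability $1-o(1)$ its probes are separated and, if it is plain, none of them hits. By (∗), the subfamilies owned by separated probes have optimum $2h$ minus the number of hits. Hence the sketch tells the two kinds of list apart with probability at least $2/3-o(1)$. Fix a random string for which this holds.

By lemma 7, and lemma 5 with $j=1$, the two distributions of $M$, $\Lambda$ and the list have $L_1$-distance at most $\frac15+\frac15+o(1)$. The probability of success is thus at most $\frac35+o(1)$, a contradiction. Q.E.D.

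On graphs with $k^{O(1)}$ vertices the exact sketch of [3] has $O(k^2\log k)$ bits. By part (a) its size is optimal up to a constant factor.

All lower bounds above concern a single pass in an unfavourable order, or a single summary. We do not know whether the logarithmic factor survives a second pass.
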